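# What Soft Interventions with Known Targets Reveal about a Causal Graph, and at What Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what any method can learn about a causal graph with latent confounders from controlled soft interventions. Existing algorithms aim at the interventional Markov equivalence class ($\mathcal I$-MEC). We show that the true limit is a supergraph of the causal graph, which we call its *completion*. For arbitrary finite alphabets, some family of soft interventions distinguishes two graphs for almost all parameters if and only if their completions differ. Observational data and $n$ single-target experiments attain this limit, and an algorithm with $O(n^4)$ tests and no enumeration recovers the completion. One $\mathcal I$-MEC can contain $2^{\Omega(n^2)}$ completions, even when all $2^n$ target sets are used.

We also determine the cost of using fewer experiments. For every family of $k$ regimes, the number of independence and do-constraint tests needed to learn the $\mathcal I$-MEC equals an explicit quantity, up to polynomial factors. This quantity is at least $2^{n-k+1}$. Polynomially many such tests therefore require $n-O(\log n)$ experiments, even for graphs that $O(\log n)$ experiments identify.

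## 1. Introduction

A soft intervention changes the mechanism of a variable without cutting it off from its causes. In the absence of latent variables, soft and hard interventions identify the same structure (Yang et al., 2018). With latent confounders they do not, and soft interventions can leave the graph undetermined (Eberhardt, 2007). A basic question is exactly how much they determine.

Kocaoglu et al. (2019) approach this question through two kinds of tests: conditional independence (CI) within a regime, and do-constraints $P_I(y\mid w)=P_J(y\mid w)$ across regimes. These tests define the $\mathcal I$-MEC and its representation by $\mathcal I$-MAGs. Zhou & Kocaoglu (2026) show that the associated learner, $\mathcal I$-FCI, misses identifiable edge marks. They complete it by enumeration and ask for an efficient complete algorithm. Completeness here is relative to the two kinds of tests, which leaves open what else the data reveal.

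Two examples show what is at stake. First, let $\mathcal D$ be the front-door graph $X\to M\to Y$, $X\leftrightarrow Y$, and let $\mathcal D'$ also contain $X\to Y$. These graphs have the same $\mathcal I$-MAG for every family of targets. Yet
$$\sum_x P_I(y\mid m,x)\,P_I(x)$$
is unchanged by an intervention on $X$ under $\mathcal D$, and almost always changes under $\mathcal D'$. The data thus decide whether the front-door formula applies, although the $\mathcal I$-MEC does not. Second, consider $Z\to X\to Y$, $X\leftrightarrow Y$. We will see that no soft experiments can decide, for almost all parameters, whether $Z\to Y$ is also present.

We find the exact boundary between these two situations. Our contributions are as follows:

- We prove that soft interventions identify precisely the *completion* of the causal graph (Theorem 5.5). For every design, we also characterize which added edges are undetectable (Theorem 5.6).
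- We give a complete learner that uses $n$ experiments and $O(n^4)$ tests (Theorem 5.8). Its output yields all compelled direct edges and confounded pairs, and decides which causal effects are identified (Corollary 5.9).
- We characterize the designs that attain the limit for all graphs (Theorem 6.1), and determine the test complexity of learning the $\mathcal I$-MEC for every design (Theorem 6.2).

## 2. Related Works

**Interventional equivalence.** Kocaoglu et al. (2019), Jaber et al. (2020) and Zhou & Kocaoglu (2026) study the equivalence defined by CI and do-constraints. Hou et al. (2026) intervene on each variable separately and recover the augmented MAGs with an optimal $O(n^2)$ tests, allowing selection bias as well. None of these representations separates the two front-door graphs above. Ansanelli et al. (2024) determine the limit of learning when hard interventions are available.

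**Constraints beyond conditional independence.** Our tests use the c-factors of Tian & Pearl (2002), which underlie the nested Markov model (Richardson et al., 2023). Shpitser et al. (2009) use such constraints to test edges of a given graph. Two further results are closest to ours:

- Evans (2018) proves that nested constraints are the only equality constraints of a discrete latent-variable model. Our supported sets and local coordinates come from that work. Lemmas A.1 and A.3 adapt its tangent-space argument to several regimes.
- Shpitser et al. (2018) introduce the maximal arid projection, which preserves the nested model; see also Evans (2021). The completion is this projection with the bows retained.

These results concern one distribution and a known graph. We classify graphs under interventions and learn the class from data.

**Numbers of experiments and tests.** With hard interventions, $O(\log n)$ experiments reveal all ancestral relations (Kocaoglu et al., 2017). Without latents, observational discovery can need exponentially many tests (Franquesa Monés et al., 2026), while polynomially many suffice given interventions that identify the graph (Shiragur et al., 2024). Theorem 6.2 shows that the last statement fails for soft interventions under confounding.

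## 3. Preliminaries

**Causal graphs.** A causal graph $\mathcal G$ is a DAG on observed variables $V$, with $|V|=n\ge3$, and latent variables. Latents have no parents and any number of children. There is no selection bias. The acyclic directed mixed graph (ADMG) $\mathcal D$ of $\mathcal G$ keeps the directed edges within $V$, and has $a\leftrightarrow b$ when $a$ and $b$ share a latent parent. A *bow* is a pair of edges $a\to b$, $a\leftrightarrow b$.

A nonempty set $T$ is *connected* if the bidirected edges of $\mathcal D[T]$ connect it. The maximal connected subsets of a set are its *districts*. A vertex is *childless in $T$* if it has no child in $T$. Every vertex is its own ancestor.

**Soft interventions.** Fix finite alphabets $\mathcal X_v$ of size at least two. A *model* on $\mathcal G$ consists of independent finite-valued latents $L$ and, for each $v\in V$, a natural table $p_v^0$ and an intervened table $p_v^1$. For a target set $I\subseteq V$, also called a *regime*, and for $T\subseteq V$, put
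$$Q_I[T](x)=\mathbb E_L\prod_{v\in T}p_v^{[v\in I]}\big(x_v\mid x_{\mathrm{Pa}(v)},L_v\big),\qquad P_I=Q_I[V].$$
Here $\mathrm{Pa}(v)$ and $L_v$ are the observed and latent parents of $v$, and $[\cdot]$ is an indicator. We require $P_I>0$. Using one intervened table per variable is the usual *controlled* assumption.

A *design* is a family $\mathcal I$ of $k\ge1$ known regimes, and the *data* are $(P_I)_{I\in\mathcal I}$. A *difference* is a set $I\triangle J$ with $I,J\in\mathcal I$. For $A\subseteq V$, let $\pi(A)$ be the partition of $\mathcal I$ according to $I\cap A$. It records exactly which differences meet $A$.

**Distinguishability.** A statement holds for *almost every model* on $\mathcal G$ if, for all sufficiently large latent alphabets, it holds outside a Lebesgue null set of parameters.

**Definition 3.1.** Graphs $\mathcal G$ and $\mathcal G'$ are *distinguishable* under $\mathcal I$ if some function of the data equals $0$ for almost every model on $\mathcal G$ and $1$ for almost every model on $\mathcal G'$.

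The function is arbitrary. Discarding a null set plays the role of faithfulness.

## 4. Soft Interventions with Latent Variables

We recall the known results that we use.

### 4.1. Do-constraints and augmentation

The augmented graph $\mathcal I\text{-AUG}(\mathcal D)$ has a source $F_{\{I,J\}}$ with children $I\triangle J$ for each pair of regimes. Its maximal ancestral graph is the $\mathcal I$-MAG. Under c-faithfulness, the two kinds of tests are separation queries in the augmented graph (Kocaoglu et al., 2019):

- $X$ and $Y$ are independent given $W$ iff they are m-separated by $W$ and all $F$ nodes;
- $P_I(y\mid w)=P_J(y\mid w)$ iff $F_{\{I,J\}}$ and $Y$ are m-separated by $W$ and the other $F$ nodes.

We call these *ordinary tests*. Two graphs lie in the same $\mathcal I$-MEC iff their $\mathcal I$-MAGs have the same skeleton, unshielded colliders, and colliders on common discriminating paths.

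**Lemma 4.1** (Richardson, 2003; Richardson & Spirtes, 2002). *For an ancestral set $T$ of an ADMG, let $T^m$ be the undirected graph in which $C\cup\mathrm{Pa}(C)$ is made a clique for each district $C$ of $T$.*

1. *$W$ m-separates $x$ and $y$ iff it separates them in $\mathrm{An}(\{x,y\}\cup W)^m$.*
2. *$x$ and $y$ are adjacent in the MAG iff they are adjacent in $\mathrm{An}(\{x,y\})^m$. Otherwise their other ancestors m-separate them.*

### 4.2. C-factors

Regard $Q_I[T]$ as a distribution of $x_T$ indexed by the remaining coordinates. Marginals and conditionals are taken in this sense.

**Lemma 4.2** (Tian & Pearl, 2002). *Let $\mathcal D$ be any ADMG containing that of $\mathcal G$, with topological order $\prec$.*

1. *$Q_I[T]$ depends only on $x_{T\cup\mathrm{Pa}(T)}$ and on $I\cap T$.*
2. *If $v\in T$ is childless in $T$, then $\sum_{x_v}Q_I[T]=Q_I[T\setminus v]$.*
3. *$Q_I[T]$ is the product of $Q_I[C]$ over the districts $C$ of $T$, and*
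$$Q_I[C]=\prod_{v\in C}Q_I[T]\big(x_v\mid x_{\{w\in T:\,w\prec v\}}\big).\tag{1}$$

A set is *reachable* if it is obtained from $V$ by repeatedly deleting a childless vertex or passing to a district. For reachable $T$, the lemma expresses $Q_I[T]$ as a rational function of $P_I$.

## 5. The Completion and the Learning Algorithm

### 5.1. What soft interventions identify

**Definition 5.1** (Supports and cores). Let $B\subseteq V$ be nonempty. A connected set $S$ *supports* $B$ if every vertex of $S\triangle B$ has a child in $S$. The *core* $\langle B\rangle$ is the union of all supports of $B$, and may be empty. We abbreviate $\langle b\rangle$ and $\langle a,b\rangle$.

Informally, the mechanisms in a support can cooperate to create an interaction among exactly the variables in $B$. A singleton supports itself, so $b\in\langle b\rangle$.

**Definition 5.2** (Completion). For distinct $a,b$, the *completion* $\mathcal D^\sharp$ contains

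- $a\to b$ iff $a$ has a child in $\langle b\rangle$;
- $a\leftrightarrow b$ iff both $a$ and $b$ belong to $\langle a,b\rangle$.

**Lemma 5.3.**

1. *A nonempty core $\langle B\rangle$ supports $B$ and is its only reachable support. Cores are computable in polynomial time.*
2. *$\mathcal D^\sharp$ is an ADMG that contains $\mathcal D$ and has the same ancestral relations. If $\mathcal D\subseteq\mathcal D'$, then $\mathcal D^\sharp\subseteq\mathcal D'^\sharp$.*
3. *$\mathcal D^\sharp$ contains $a\to b$ iff either $a\in\langle b\rangle$, or $\langle a,b\rangle$ is nonempty and omits $a$. The vertices $a,b$ are adjacent in $\mathcal D^\sharp$ iff $\langle a,b\rangle\neq\emptyset$.*
4. *$\mathcal D$ and $\mathcal D^\sharp$ have the same cores. Hence $(\mathcal D^\sharp)^\sharp=\mathcal D^\sharp$.*

The front-door graph is its own completion. In the second example of Section 1 we have $\langle Y\rangle=\{X,Y\}$, so the completion adds $Z\to Y$.

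**Definition 5.4.** A design is *isolating* if every singleton is a difference. It *resolves* $\mathcal D$ if, for all $u\ne v$, some difference $K$ satisfies $K\cap(\langle v\rangle\cup\{u\})=\{u\}$.

The single-target design $\{\emptyset\}\cup\{\{v\}:v\in V\}$ is isolating, and an isolating design resolves every graph. We can now state the main result.

**Theorem 5.5** (The limit of soft interventions). *Let $\mathcal G,\mathcal G'$ be causal graphs with ADMGs $\mathcal D,\mathcal D'$.*

1. *If $\mathcal D^\sharp=\mathcal D'^\sharp$, then no design distinguishes them. Moreover, for every design they generate exactly the same data in a neighborhood of the uniform tuple.*
2. *If $\mathcal D^\sharp\ne\mathcal D'^\sharp$, then every design that resolves $\mathcal D$ distinguishes them. In particular, the single-target design does.*

Part 1 applies to all methods, including those that use inequality constraints. The instrumental inequality (Pearl, 1995), for instance, can detect $Z\to Y$ for some parameters, but not for almost all.

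For an arbitrary design we obtain an exact criterion whenever one graph contains the other.

**Theorem 5.6** (Undetectable edges). *Let $\mathcal I$ be any design and suppose $\mathcal D\subseteq\mathcal D'$. Then $\mathcal G$ and $\mathcal G'$ are indistinguishable under $\mathcal I$ iff*

1. *$\mathcal D^\sharp$ and $\mathcal D'^\sharp$ have the same skeleton, and*
2. *$\pi(\langle v\rangle_{\mathcal D})=\pi(\langle v\rangle_{\mathcal D'})$ for every $v$.*

### 5.2. The learning algorithm

Let $\mathcal I$ be isolating. For each $u$, fix two regimes with difference $\{u\}$, and say that $u$ *moves* a quantity if it differs between them. Lemma 4.2 gives three implications, for $u,v\in T$ and $a\notin T$:

- **(T1)** If $u$ moves the marginal $Q[T](x_v)$, then $u$ is an ancestor of $v$ in $\mathcal D[T]$.
- **(T2)** If $v$ is childless in $T$ and $u$ moves $Q[T](x_v\mid x_{T\setminus v})$, then $u$ lies in the district $C$ of $v$ in $T$. This holds because the conditional equals $Q[C]/Q[C\setminus v]$.
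- **(T3)** If $Q[T]$ depends on $x_a$ in a fixed reference regime, then $a$ has a child in $T$.

**Definition 5.7.** A model is *kernel-faithful* if the converses of (T1)–(T3) hold for every reachable $T$.

Computing a c-factor normally requires the graph. Under kernel faithfulness, tests on the current c-factor supply the ancestors and the district needed to compute the next one.

**Algorithm 1** (Learning the completion)

1. For all $u,v$, test whether $u$ moves $P(x_v)$. Fix a linear order $\prec$ extending this relation.
2. For each $B$ of size one or two, let $b$ be its last vertex and set $T\leftarrow V$, $q_I\leftarrow P_I$. Repeat the following until $T$ stops shrinking:
   - (a) Keep in $T$ the vertices that move $q(x_v)$ for some $v\in B$. Sum the others out of each $q_I$.
   - (b) Let $C$ consist of the vertices of $T$ that move $q(x_b\mid x_{T\setminus b})$. If $B\not\subseteq C$, abandon $B$. Otherwise update each $q_I$ by (1) and set $T\leftarrow C$.
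3. For each pair $\{a,b\}$ that was not abandoned, output $a\leftrightarrow b$.
4. For each $B=\{b\}$, take its final $T$ and $q$. Output $a\to b$ if $a\in T\setminus b$, or if $a\notin T$ and $q$ depends on $x_a$.

**Theorem 5.8.** *For every causal graph and isolating design, almost every model is kernel-faithful. On kernel-faithful data, Algorithm 1 returns $\mathcal D^\sharp$ using $O(n^4)$ tests and polynomially many kernel and graph operations.*

By Theorem 5.5, every feature of the graph that some method identifies almost everywhere, from any soft design, is a function of this output. As usual in constraint-based discovery, we count population-level tests; a single test may involve a large table.

Call $\{\mathcal D':\mathcal D'^\sharp=\mathcal D^\sharp\}$ the *class* of $\mathcal D$.

**Corollary 5.9.**

1. *A directed or bidirected edge $e$ occurs in some member of the class iff $e\in\mathcal D^\sharp$. It occurs in every member iff $(\mathcal D^\sharp-e)^\sharp\ne\mathcal D^\sharp$.*
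2. *For every design, $\mathcal D$ and $\mathcal D^\sharp$ have the same $\mathcal I$-MAG.*
3. *If $P(y\mid do(x))$ is identifiable from observational data in $\mathcal D^\sharp$, its formula is valid throughout the class. Otherwise, over some finite alphabets, two kernel-faithful models in the class agree in every regime and differ on this effect.*

All three parts give polynomial-time graphical procedures, the last by the ID algorithm (Shpitser & Pearl, 2006; Huang & Valtorta, 2006).

**Example 5.10.** Take $X_i\to M\to Y_j$ and $X_i\leftrightarrow Y_j$ for all $i,j\le m$, and add any set $E$ of edges $X_i\to Y_j$. An ancestral set containing $Y_j$ contains every $X_i$, in the district of $Y_j$. By Lemma 4.1, the $\mathcal I$-MAG does not depend on $E$, whatever the design.

On the other hand, $\langle Y_j\rangle$ consists of $Y_j$ and its parents in $E$, so the completion determines $E$. Algorithm 1 therefore separates $2^{m^2}$ graphs on $2m+1$ vertices that lie in one $\mathcal I$-MEC.

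## 6. Numbers of Experiments and Tests

We first ask how many experiments are needed when tests are free.

**Theorem 6.1.**

1. *A design distinguishes all pairs of graphs with different completions iff it is isolating. Every such design has at least $n+1$ regimes.*
2. *Suppose $|\langle v\rangle|\le h$ for all $v$. Take $\emptyset$ and $\lceil e(h+1)\ln(n^2/\delta)\rceil$ random regimes, each containing each variable independently with probability $1/(h+1)$. This design resolves $\mathcal D$ with probability at least $1-\delta$.*

Ancestral ADMGs have $h=1$, so logarithmically many experiments suffice for them. We now show that a learner based on ordinary tests pays exponentially for this saving. Define
$$N(\mathcal I)=\max_{\rho}\ \big|\{A\subseteq V:\pi(A)=\rho\}\big|,$$
where $\rho$ ranges over the partitions of $\mathcal I$.

**Theorem 6.2** (Test complexity of every design). *Let $\mathcal I$ have $k$ regimes.*

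1. *The $\mathcal I$-MEC of any graph can be learned with $O\big((n^2+nk^2)N(\mathcal I)\big)$ ordinary tests.*
2. *Any randomized learner that finds the $\mathcal I$-MEC with probability at least $1/2$ needs at least $N(\mathcal I)/n^2-2$ ordinary tests in the worst case.*
3. *$N(\mathcal I)\ge2^{n-k+1}$, with equality when $\mathcal I$ consists of $\emptyset$ and $k-1$ singletons.*
4. *A deterministic learner that chooses its $k$ regimes adaptively needs at least $2^{n-k-1}-2$ ordinary tests.*

*Both lower bounds hold for ancestral ADMGs.*

Up to polynomial factors, each omitted experiment thus doubles the optimal number of ordinary tests. The lower bounds apply to $\mathcal I$-FCI and to both of its refinements by Zhou & Kocaoglu (2026), however the skeleton search is implemented.

## 7. Conclusion

Soft interventions with known targets identify the completion of the causal graph and, in the almost-everywhere sense, nothing more. One experiment per variable attains this limit with polynomially many tests. No smaller design attains it for all graphs, and smaller designs make ordinary constraint-based learning exponentially more expensive.

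We have not classified arbitrary pairs of graphs under designs that resolve neither of them; Theorem 5.6 covers the case in which one contains the other. The lower bounds of Theorem 6.2 concern ordinary tests only. Finite-sample rates are left for future work.

## References

Ansanelli, M. M., Wolfe, E., and Spekkens, R. W. Everything that can be learned about a causal structure with latent variables by observational and interventional probing schemes. arXiv:2407.01686, 2024.

Bondy, J. A. Induced subsets. *Journal of Combinatorial Theory B*, 12, 1972.

Eberhardt, F. *Causation and Intervention*. PhD thesis, Carnegie Mellon University, 2007.

Evans, R. J. Margins of discrete Bayesian networks. *Annals of Statistics*, 46, 2018.

Evans, R. J. Dependency in DAG models with hidden variables. *UAI*, 2021.

Franquesa Monés, M., Zhang, J., and Uhler, C. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

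Hou, X., Park, K., and Li, H. Statistical inference for causal discovery under selection and latent variables via single-target interventions. arXiv:2609.28856, 2026.

Huang, Y. and Valtorta, M. Pearl's calculus of intervention is complete. *UAI*, 2006.

Jaber, A., Kocaoglu, M., Shanmugam, K., and Bareinboim, E. Causal discovery from soft interventions with unknown targets: Characterization and learning. *NeurIPS*, 2020.

Kocaoglu, M., Shanmugam, K., and Bareinboim, E. Experimental design for learning causal graphs with latent variables. *NeurIPS*, 2017.

Kocaoglu, M., Jaber, A., Shanmugam, K., and Bareinboim, E. Characterization and learning of causal graphs with latent variables from soft interventions. *NeurIPS*, 2019.

Pearl, J. On the testability of causal models with latent and instrumental variables. *UAI*, 1995.

Richardson, T. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30, 2003.

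Richardson, T. and Spirtes, P. Ancestral graph Markov models. *Annals of Statistics*, 30, 2002.

Richardson, T., Evans, R. J., Robins, J. M., and Shpitser, I. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51, 2023.

Shiragur, K., Zhang, J., and Uhler, C. Causal discovery with fewer conditional independence tests. *ICML*, 2024.

Shpitser, I. and Pearl, J. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

Shpitser, I., Richardson, T., and Robins, J. M. Testing edges by truncations. *IJCAI*, 2009.

Shpitser, I., Evans, R. J., and Richardson, T. Acyclic linear SEMs obey the nested Markov property. *UAI*, 2018.

Tian, J. and Pearl, J. On the testable implications of causal models with hidden variables. *UAI*, 2002.

Yang, K., Katcoff, A., and Uhler, C. Characterizing and learning equivalence classes of causal DAGs under interventions. *ICML*, 2018.

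Zhang, J. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172, 2008.

Zhou, Z. and Kocaoglu, M. Towards completeness in causal discovery from soft interventions with known targets. *ICML*, 2026.

## A. Proofs

### A.1. Proof for Lemma 5.3

(1) Let $b$ be the last vertex of $B$ in a topological order, and let $S$ support $B$. The childless vertices of $S$ lie in $B$, so each vertex of $S$ has a directed path within $S$ to $B$. Hence $b\in S$, since otherwise a child of $b$ would lead to a later vertex of $B$. A union of supports is therefore connected, and is again a support.

A *peeling for $B$* starts from $T=V$. As long as this shrinks $T$, it deletes a childless vertex outside $B$ or passes to the district of $b$. Both steps keep every support inside $T$. The final $T$ is connected, and each vertex of $T\setminus B$ has a child in $T$.

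If $\langle B\rangle\neq\emptyset$, each vertex of $B\setminus T$ has a child in $\langle B\rangle\subseteq T$. Then $T$ supports $B$, so $T=\langle B\rangle$. This proves reachability and gives a polynomial algorithm.

Conversely, suppose a reachable set $T$ supports $B$. A sequence of steps reaching $T$ never deletes a vertex of $B$ as childless, since each vertex of $B\setminus T$ has a child in $T$. It also retains $b$. It is thus a peeling, and $T=\langle B\rangle$.

(2) All vertices of $\langle b\rangle$ are ancestors of $b$, so new directed edges follow existing ancestral relations. The edges of $\mathcal D$ are witnessed by the supports $\{b\}$ and $\{a,b\}$. A support in $\mathcal D$ remains a support in any supergraph, which gives monotonicity.

(3) Suppose $a$ has a child in $\langle b\rangle$. Then $\langle b\rangle$ supports $\{a,b\}$, so $\langle b\rangle\subseteq\langle a,b\rangle$. If also $a\in\langle a,b\rangle$, then every vertex of $\langle a,b\rangle$ except $b$ has a child in it. It then supports $\{b\}$, and $a\in\langle b\rangle$.

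Conversely, any $a\in\langle b\rangle\setminus b$ has a child in $\langle b\rangle$. A support of $\{a,b\}$ that omits $a$ supports $\{b\}$ and contains a child of $a$. The adjacency claim follows because a nonempty $\langle a,b\rangle$ contains $a$ or $b$.

(4) Let $S$ support $B$ in $\mathcal D^\sharp$. Enlarge it to $S'$ by adding $\langle b\rangle_{\mathcal D}$ for each $b\in S$, and $\langle a,b\rangle_{\mathcal D}$ for each bidirected edge of $\mathcal D^\sharp[S]$. In $\mathcal D$, the set $S'$ is connected and each added vertex has a child in it. Each vertex of $S\triangle B$ has a $\mathcal D^\sharp$-child $b\in S$, hence a $\mathcal D$-child in $\langle b\rangle_{\mathcal D}$. So $S'$ supports $B$ in $\mathcal D$, and $\langle B\rangle_{\mathcal D^\sharp}\subseteq\langle B\rangle_{\mathcal D}$. The reverse inclusion is immediate. By (3) and Definition 5.2, the cores determine the completion. ∎

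### A.2. Auxiliary lemmas

The *profile* of an ADMG under $\mathcal I$ records, for each nonempty $B$, whether $\langle B\rangle$ is empty, together with the partition $\pi(\langle B\rangle)$.

Call a function on $\mathcal X_v$ *centered* if its values sum to zero. Let $\Lambda_B$ be the span of the products $\prod_{v\in B}f_v(x_v)$ of centered functions, and let $\Lambda_\emptyset$ be the constants. The functions of $x_W$ form the orthogonal sum of the spaces $\Lambda_B$ with $B\subseteq W$. Write $\mu_T=\prod_{v\in T}|\mathcal X_v|^{-1}$.

A *term* $(B,S,f,\omega)$ consists of a set $B$, a support $S$ of $B$, a product $f=\prod_{v\in B}f_v$ of centered functions, and a weight $\omega(I)=\prod_{s\in S}\omega_s([s\in I])$.

**Lemma A.1.** *Given terms $(B_j,S_j,f_j,\omega_j)$, $j\le d$, for the ADMG of $\mathcal G$, there are models on $\mathcal G$ with positive tables, depending smoothly on small $t\in\mathbb R^d$, such that*
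$$Q_I[T]=\mu_T\sum_{\mathcal J}\prod_{j\in\mathcal J}t_j\,\omega_j(I)\,f_j.\tag{2}$$
*The sum is over all $\mathcal J\subseteq\{1,\dots,d\}$ whose supports are pairwise disjoint subsets of $T$.*

*Proof.* Consider one term. For each $v\in S\triangle B$ choose a child $c(v)\in S$. Put $h_s=f_s$ for $s\in S\cap B$. For $s\in S\setminus B$, let $h_s$ be centered and nowhere zero. Define
$$g_s=\omega_s([s\in I])\,h_s(x_s)\prod_{v\in S\setminus B,\ c(v)=s}\frac1{h_v(x_v)}\prod_{v\in B\setminus S,\ c(v)=s}f_v(x_v).$$
This function is centered in $x_s$, and otherwise depends only on the parents of $s$ and on $[s\in I]$. Moreover $\prod_{s\in S}g_s=\omega f$.

Take a spanning tree of bidirected edges on $S$. Give each tree edge an independent fair sign, stored in a common latent parent of its endpoints. Let $\sigma_s$ be the product of the signs at $s$. For $S'\subseteq S$, the expectation of $\prod_{s\in S'}\sigma_s$ is $1$ if $S'\in\{\emptyset,S\}$ and $0$ otherwise.

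Use independent signs for different terms, and give $v$ the table
$$\frac1{|\mathcal X_v|}\Big(1+\sum_{j:\,v\in S_j}\alpha_{j,v}\,\sigma_{j,v}\,g_{j,v}\Big).$$
Here $\alpha_{j,v}=\eta$, except at one vertex of each $S_j$, where it equals $t_j\eta^{1-|S_j|}$. The tables are positive when $\eta>0$ and then $t$ are small. Expanding the product over $v\in T$ and averaging over the signs gives (2). ∎

By splitting latent states, these models can be taken in the interior of the parameter space for all sufficiently large latent alphabets.

**Lemma A.2.** *Graphs with different profiles are distinguishable.*

*Proof.* After exchanging the graphs if necessary, there is a set $B$ with $S=\langle B\rangle_{\mathcal D}\ne\emptyset$ such that one of the following holds:

- (i) $\langle B\rangle_{\mathcal D'}=\emptyset$;
- (ii) some difference $I\triangle J$ contains a vertex $u\in S$ and misses $\langle B\rangle_{\mathcal D'}$.

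In case (i) pick any $u\in S$. One term with $f\neq0$ gives a model on $\mathcal G$ with $P_I=\mu_V(1+c_If)$ in every regime $I$, where $c_I=t(1+[u\in I])\neq0$.

Run a peeling for $B$ in $\mathcal D'$, ending at $T$. Lemma 4.2 turns it into a rational map $\Phi$ with $\Phi(P_I)=Q_I[T]$ for every model on $\mathcal G'$. On our model, $\Phi(P_I)=\mu_T(1+c_If)$, because each step preserves this form. This is clear when a vertex outside $B$ is summed out. In (1), all conditionals are uniform except that of the last vertex $b$ of $B$. That conditional is proportional to $1+c_If$ and is retained.

If $T$ does not support $B$ in $\mathcal D'$, some $a\in B\setminus T$ has no child in $T$. Then $\Phi(P_I)$ is free of $x_a$ for all models on $\mathcal G'$, but not for ours. If $T$ supports $B$, we are in case (ii) and $T$ misses $I\triangle J$. Then $\Phi(P_I)=\Phi(P_J)$ for all models on $\mathcal G'$, but not for ours.

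Clearing denominators gives a polynomial in the data that vanishes on $\mathcal G'$ and is a nonzero polynomial in the parameters of $\mathcal G$. The indicator of its vanishing distinguishes the graphs. ∎

**Lemma A.3.** *Suppose the ADMGs of $\mathcal G$ and $\mathcal G'$ are subgraphs of an ADMG $\mathcal D^+$, and all three have the same profile. Then $\mathcal G$ and $\mathcal G'$ generate the same data near the uniform tuple and are indistinguishable.*

*Proof.* Graphical notions refer to $\mathcal D^+$ unless stated otherwise. For each $B$ with nonempty core and each block $\beta$ of $\pi(\langle B\rangle)$, let $\theta_{B,\beta}$ be the $\Lambda_B$-component of $Q_I[\langle B\rangle]/\mu_{\langle B\rangle}$, where $I\in\beta$. By Lemmas 4.2 and 5.3, this does not depend on the choice of $I$. The vector $\theta$ is a rational function of the data, continuous and zero at the uniform tuple.

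*The vector $\theta$ determines the data.* We show by induction on $|T|$ that $\theta$ determines $Q_I[T]$ for every reachable $T$, across all models on subgraphs of $\mathcal D^+$. We have $Q_I[\emptyset]=1$. If $T$ has several districts, multiply their c-factors.

Otherwise, consider the $\Lambda_B$-component of $Q_I[T]$ for $B\subseteq T\cup\mathrm{Pa}(T)$. If $B$ omits a childless vertex $v$ of $T$, this component equals that of $Q_I[T\setminus v]/|\mathcal X_v|$. If not, $T$ supports $B$. Then $T=\langle B\rangle$ by Lemma 5.3, and $\theta$ supplies the component.

*Every small $\theta$ is attained on $\mathcal G$.* For each pair $(B,\beta)$ and each element $f$ of a product basis of $\Lambda_B$, take one term. Its support $S$ is the core of $B$ in the ADMG of $\mathcal G$, and its weight is $[I\in\beta]$. This weight has the required product form because $\beta$ is a block of $\pi(S)$.

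Since $S\subseteq\langle B\rangle$, formula (2) and orthogonality give
$$\theta_{B,\beta}=\sum_{j\text{ assigned to }(B,\beta)}t_jf_j+O(|t|^2).$$
So $t\mapsto\theta$ has an invertible derivative at $0$, and its image contains a neighborhood of $0$. The same holds for $\mathcal G'$. Since $\theta$ determines the data, the two graphs generate the same data near the uniform tuple.

*Null sets do not help.* For both graphs and all large latent alphabets, $\theta$ is a submersion at an interior parameter that it maps to $0$. By Fubini's theorem in local coordinates, any full-measure set of parameters attains almost every $\theta$ near $0$. Full-measure sets for the two graphs therefore attain a common $\theta$, and hence common data. No function of the data can be $0$ on one set and $1$ on the other. ∎

### A.3. Proof for Theorem 5.5

Part 1 is Lemma A.3 with $\mathcal D^+=\mathcal D^\sharp$, using Lemma 5.3(4).

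For part 2, by Lemma A.2 it suffices to show that equal profiles imply equal completions when $\mathcal I$ resolves $\mathcal D$. Let $K_{uv}$ be the differences given by Definition 5.4. Primes denote cores in $\mathcal D'$.

If $u\notin\langle v\rangle$, then $K_{uv}$ misses $\langle v\rangle$ and hence $\langle v\rangle'$. So $\langle v\rangle'\subseteq\langle v\rangle$. If $u\in\langle v\rangle\setminus v$, then $K_{uv}$ meets $\langle v\rangle$ and hence $\langle v\rangle'$, necessarily in $u$. Thus $\langle v\rangle'=\langle v\rangle$.

Next, in both graphs,
$$a\in\langle a,b\rangle\iff a\in\langle b\rangle\ \text{ or }\ K_{ab}\cap\langle a,b\rangle\ne\emptyset.$$
The forward direction holds since $a\in K_{ab}$. For the converse, $a\in\langle b\rangle$ implies $\langle b\rangle\subseteq\langle a,b\rangle$. If $a$ lies in neither core, then $\langle a,b\rangle\subseteq\langle b\rangle$, which $K_{ab}$ misses.

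The graphs therefore agree on all $\langle b\rangle$ and all $\langle a,b\rangle\cap\{a,b\}$. By Lemma 5.3(3) and Definition 5.2, their completions agree. ∎

### A.4. Proof for Theorem 5.6

Necessity follows from Lemmas A.2 and 5.3(3). For sufficiency, by Lemma A.3 with $\mathcal D^+=\mathcal D'$, we must show that the profiles agree.

Let $B\subseteq V$ be nonempty. In the augmented graph, $B$ has the same supports as before. The set $B\cup\{F_{\{I,J\}}\}$ has a support iff $I\triangle J$ meets $\langle B\rangle$, and a pair of $F$ nodes has none. The hypotheses thus say that the two augmented graphs support the same pairs. It remains to prove the following claim.

*If ADMGs $\mathcal H\subseteq\mathcal H'$ support the same pairs, they support the same sets.*

By Lemma 5.3, we may replace both graphs by their completions, which then have the same skeleton. Let $S$ support $B$ in $\mathcal H'$, and take all cores in $\mathcal H'$. Let $R$ consist of the vertices of $S$ that lie in no $\langle w\rangle\setminus w$ with $w\in S$.

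Since $x\in\langle w\rangle$ implies $\langle x\rangle\subseteq\langle w\rangle$, the cores $\langle r\rangle$, $r\in R$, cover $S$. A bow puts its tail in the core of its head, so $R$ spans no bow. Hence $\mathcal H[R]=\mathcal H'[R]$.

If the cores of distinct $r,r'\in R$ intersect or are joined by a bidirected edge, their union supports $\{r,r'\}$, so $r\leftrightarrow r'$. Since $S$ is connected, so is $R$.

Each $x\in R\triangle B$ lies in $S\triangle B$ or in $S\setminus R$. In either case it has a child in some $\langle r\rangle$, so $x\to r$ in $\mathcal H'$. If $x\in R$, this edge belongs to $\mathcal H$. If $x\in B\setminus R$, then $\mathcal H$ contains $x\to r$ or $x\leftrightarrow r$. Adding to $R$ the vertices of the last kind gives a support of $B$ in $\mathcal H$. ∎

### A.5. Proof for Theorem 5.8

*Genericity.* There are finitely many instances of the converses of (T1)–(T3). The failure of each is a system of polynomial equations in the parameters. It therefore suffices to give one model for each instance, which we do with Lemma A.1. Fix nonzero centered functions $h_v$, and use $f=\prod_{v\in B}h_v$ in every term.

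- (T1) Let $u=v_0\to\dots\to v_m=v$ be a path in $T$. Use the term $B=S=\{u\}$ with weight $[u\in I]$, and the terms $B=\{v_{i-1},v_i\}$, $S=\{v_i\}$ with weight $1$. When all $t_j\neq0$, the marginal of $v$ is proportional to $1+c\,[u\in I]\,h_v$ with $c\ne0$.
- (T2) Use one term with $B=S=C$ and weight $[u\in I]$. The conditional of $v$ is proportional to $1+t\,[u\in I]\,f$.
- (T3) For $a\to v\in T$, use $B=\{a,v\}$, $S=\{v\}$ and weight $1$.

*Correctness.* By (T1) and its converse, step 1 finds a topological order. In step 2 we maintain that $T$ is reachable, that $q_I=Q_I[T]$, and that $T$ contains every support of $B$ that includes $B$.

Step (a) passes to the ancestors of $B$ in $\mathcal D[T]$, after which $b$ is childless. By (T2) and its converse, step (b) passes to the district of $b$. Both steps preserve the invariant.

If $B$ is abandoned, no support includes it. Otherwise the final $T$ is a reachable support that includes $B$, so $T=\langle B\rangle$. Hence step 3 outputs exactly the bidirected edges of $\mathcal D^\sharp$. By (T3) and its converse, step 4 outputs exactly its directed edges.

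There are $O(n^2)$ sets $B$. Each takes at most $n$ rounds of at most $3n$ tests. ∎

### A.6. Proof for Corollary 5.9

(1) The completion is the largest member of the class. If a member $\mathcal D'$ lacks $e$, then $\mathcal D'\subseteq\mathcal D^\sharp-e\subseteq\mathcal D^\sharp$, and taking completions gives $(\mathcal D^\sharp-e)^\sharp=\mathcal D^\sharp$. Conversely, this equality makes $\mathcal D^\sharp-e$ a member that lacks $e$.

(2) The two augmented graphs have the same ancestral relations. An ancestral set containing $B$ contains $\langle B\rangle$. Within such a set, a new edge $a\leftrightarrow b$ therefore joins vertices of one district. For a new edge $a\to b$, the vertex $a$ is already a parent of the district of $b$. The cliques of Lemma 4.1 are unchanged, and so is the MAG.

(3) A model on a member is also a model on a graph with ADMG $\mathcal D^\sharp$, which proves the first claim. If the effect is not identifiable, two models on $\mathcal D^\sharp$ have the same positive observational distribution and different effects. In both, set $p_v^1=p_v^0$.

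Take the variable-by-variable product of each with one kernel-faithful model on $\mathcal D^\sharp$. The c-factors multiply, so both products are kernel-faithful. They agree in every regime and still differ on the effect. ∎

### A.7. Proof for Theorem 6.1

(1) Sufficiency is Theorem 5.5. Suppose $\{u\}$ is not a difference, and fix $v\ne u$. Let $\mathcal D$ have $w\to v$ for all $w\ne v$, and $w\leftrightarrow v$ for all $w\notin\{u,v\}$. Let $\mathcal D'$ also have $u\leftrightarrow v$.

The completions differ in this edge, and both have a star as skeleton. The only singleton cores that differ are $\langle v\rangle_{\mathcal D}=V\setminus u$ and $\langle v\rangle_{\mathcal D'}=V$. Both meet every nonempty difference. By Theorem 5.6, the graphs are indistinguishable.

In an isolating design, choose for each $u$ one pair of regimes with difference $\{u\}$. These $n$ pairs form a forest on $\mathcal I$, since a cycle would toggle each of its variables exactly once. Hence $k\ge n+1$.

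(2) A random regime meets $\langle v\rangle\cup\{u\}$ in exactly $\{u\}$ with probability at least
$$\frac1{h+1}\Big(\frac h{h+1}\Big)^h\ge\frac1{e(h+1)}.$$
Since $\emptyset\in\mathcal I$, every regime is a difference. A union bound over the pairs $(u,v)$ finishes the proof. ∎

### A.8. Proof for Theorem 6.2

(1) The marginal of $b$ is the same in $I$ and $J$ iff $I\triangle J$ misses $\mathrm{An}(b)$. So $O(nk^2)$ tests reveal every $\pi(\mathrm{An}(b))$. Common refinements then give every $\pi(\mathrm{An}(\{a,b\}))$.

For each pair $a,b$, test independence given $A\setminus\{a,b\}$ for all $A$ with $\pi(A)=\pi(\mathrm{An}(\{a,b\}))$. For each $F$ node and each $b$, test invariance of $P(x_b\mid x_{A\setminus b})$ for all $A$ with $\pi(A)=\pi(\mathrm{An}(b))$. Each list has at most $N(\mathcal I)$ entries and includes the true ancestor set. By Lemma 4.1, we find a separating set for every nonadjacent pair. Pairs of $F$ nodes are separated by $\emptyset$.

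The middle vertex of an unshielded triple, or the discriminated vertex of a discriminating path, is a collider iff it lies outside the separating set of the endpoints (Zhang, 2008). The answers therefore determine the $\mathcal I$-MEC.

(2) Fix distinct $z,v$ and let $U=V\setminus\{z,v\}$. For nonempty $A\subseteq U$, define the ancestral ADMG $\mathcal D_A$ with edges
$$z\to u\ \ (u\in U),\qquad u\leftrightarrow u'\ \ (u\neq u'\in U),\qquad u\to v\ \ (u\in A),\qquad u\leftrightarrow v\ \ (u\in U\setminus A).$$

*Claim. If $W\cap U\ne A$, the answer to an ordinary test with conditioning set $W$ depends on $A$ only through $\pi(A)$.*

Separation of sets reduces to separation of pairs $x,y$. Here $y$ is observed, and $x$ is observed or is an $F$ node with children $K$. If $v\notin\{x,y\}\cup W$, the relevant ancestral subgraph does not depend on $A$.

Otherwise, let $B=(\{x,y\}\cup W)\cap U$. The observed ancestors form the set $Z=A\cup B\cup\{z,v\}$. Let $Z^+$ be $Z$, together with $x$ if $x$ is an $F$ node and $K$ meets $A\cup B\cup\{v\}$. Consider the undirected graph of Lemma 4.1.

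- If $B\not\subseteq A$, then $A\cup B\cup\{v\}$ is a district, and $Z^+$ is a clique.
- If $B\subseteq A$, then $Z^+$ is the union of two cliques that both contain $A$. Since $W\cap U$ is a proper subset of $A$, they share a vertex outside $W$.

In both cases, $W$ does not separate any two vertices of $Z^+\setminus W$. So observed $x,y$ are never separated. An $F$ node is connected to $y$ iff $K$ meets $A\cup B\cup\{v\}$ or $z\in K\setminus W$. This proves the claim. Call the answers just described the *default answers*.

By contrast, $W=A$ separates $z$ from $v$. Distinct sets $A$ therefore give distinct $\mathcal I$-MECs.

Now take $N=N(\mathcal I)$ sets with a common partition. Discard $\emptyset$ and the sets that omit fewer than two vertices, at most $n+2$ sets in all. Some pair $z,v$ is omitted by $M\ge(N-n-2)/\binom n2$ of the remaining sets.

Consider a deterministic learner making at most $m$ tests, and run it on the default answers. This is its true run on $\mathcal D_A$ unless $A=W\cap U$ for one of its tests. It is therefore correct on at most $m+1$ of the $M$ graphs. Averaging over the random choices of a randomized learner gives $m+1\ge M/2$. Since $n\ge3$, it follows that $m\ge N/n^2-2$.

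(3) Choose variables one at a time, each splitting a block of the current partition of $\mathcal I$. This gives a set $A_0$ of at most $k-1$ variables that separates all regimes (Bondy, 1972). All supersets of $A_0$ induce the same partition, so $N(\mathcal I)\ge2^{n-k+1}$.

For $\emptyset$ and $k-1$ singletons, $\pi(A)$ records exactly which targets lie in $A$. This gives equality.

(4) Fix $z,v$ in advance, and give the default answers for $\pi(U)$. When the learner stops, the argument of (3) gives $A_0\subseteq U$ with $|A_0|\le k-1$ and $\pi(A_0)=\pi(U)$.

At least $2^{n-k-1}-1$ nonempty sets $A$ satisfy $A_0\subseteq A\subseteq U$. By the claim, each test excludes at most one of the corresponding graphs $\mathcal D_A$. A correct learner must exclude all but one of them. ∎
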